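# Sharp Rates of Extra-gradient and Optimistic Gradient Methods for Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gradient Descent Ascent (GDA), Optimistic GDA (OGDA) and Extra-gradient (EG), the complexity of nonconvex-strongly-concave problems with condition number $\kappa$ was known to lie between $\kappa\epsilon^{-2}$ and $\kappa^2\epsilon^{-2}$. We show that with the best constant stepsizes it is $\Theta(\kappa^{3/2}\epsilon^{-2})$. For nonconvex-concave problems we lower the complexity of OGDA and EG from $O(\epsilon^{-6})$ to $O(\epsilon^{-4})$, and prove that no constant stepsizes do better. With stochastic gradients, OGDA and EG reach a stationary point of the Moreau envelope using $O(\kappa\epsilon^{-4})$ and $O(\epsilon^{-6})$ samples in the two settings. These orders match the known oracle lower bounds. All results concern the unmodified algorithms.

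## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^d}\ \max_{y\in\mathcal Y}\ f(x,y),$$
with $f$ smooth and possibly nonconvex in $x$. In $y$, the function is either strongly concave (NC-SC) or concave (NC-C). The basic algorithms for it are GDA, OGDA and EG, run with a primal stepsize $\eta_x$ and a larger dual stepsize $\eta_y$.

Lin, Jin and Jordan [2] analyzed GDA, and Mahdavinia, Deng, Li and Mahdavi [1] obtained the same rates for OGDA and EG. These proofs keep $y_t$ nearly optimal against $x_t$. That forces a ratio $r=\eta_y/\eta_x$ of order $\kappa^2$ or $\epsilon^{-4}$. The rates are tight for those stepsizes, but over all stepsizes [1] leaves two questions open: a gap of a factor $\kappa$ in the NC-SC setting, and a lower bound in the NC-C setting. We answer both.

| | NC-C, deterministic | NC-C, stochastic | NC-SC, deterministic | NC-SC, stochastic |
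|---|---|---|---|---|
| Upper bounds [1, 2] | $\epsilon^{-6}$ | $\epsilon^{-8}$ | $\kappa^2\epsilon^{-2}$ | $\kappa^3\epsilon^{-4}$ |
| Stepsize-independent lower bound [1] | – | – | $\kappa\epsilon^{-2}$ | – |
| **Upper bounds (Section 4)** | $\epsilon^{-4}$ | $\epsilon^{-6}$ | $\kappa^{3/2}\epsilon^{-2}$ | $\kappa\epsilon^{-4}$ (†) |
| **Lower bounds (Section 5)** | $\epsilon^{-4}$ | – | $\kappa^{3/2}\epsilon^{-2}$ | – |
| Oracle lower bounds [12, 16–18] | $\epsilon^{-3}$ | $\epsilon^{-6}$ | $\kappa^{1/2}\epsilon^{-2}$ | $\kappa\epsilon^{-4}$ |

*Table 1. Gradient complexity of OGDA and EG; the last row is for general zero-respecting methods. The NC-C columns and the entry (†) measure the gradient of the Moreau envelope. The other NC-SC upper bounds measure the gradient of the primal function.*

**Contributions.**

- For deterministic NC-SC problems, we show that the complexity of all three methods scales as $(r+\kappa^3/r)\epsilon^{-2}$ for $r\ge12\kappa$, from above and from below. The best ratio is therefore of order $\kappa^{3/2}$.
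- For NC-C problems, we gain a factor $\epsilon^{-2}$ over [1] with both deterministic and stochastic gradients. We also remove the assumption that $f$ is Lipschitz in $x$.
- For stochastic NC-SC problems, we show that ratio $12\kappa$ and batch size one give the optimal order $\kappa\epsilon^{-4}$ for the Moreau envelope.
- We prove lower bounds $\Omega(\kappa^{3/2}\epsilon^{-2})$ and $\Omega(\epsilon^{-4})$ for every pair of positive constant stepsizes.

## 2 Related Work

**EG and OGDA methods.** The closest work is [1]. To our knowledge, its global rates and those of [2] have remained the best for the unmodified methods; recent papers [15, 21] still quote the rates of [2]. We use two tools from the monotone theory: the one-step regret inequality [7, 8], and the computation showing that the gradient norm decreases along EG and, after a correction, along OGDA [9, 10].

**Nonconvex-strongly-concave problems.** Li, Farnia, Das and Jadbabaie [3] proved that a ratio of order $\kappa$ is necessary and sufficient for *local* convergence of GDA. In continuous time, Seung [5] proved convergence using kinetic energy plus payoff as a Lyapunov function. That construction is a form of the mixed potential of Brayton and Moser [6], and our Lemma A.5 is a discrete counterpart.

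Modified algorithms can be faster than those studied here. Smoothing with a final refinement gives order $\kappa\epsilon^{-2}$ [13], and proximal acceleration gives $\tilde O(\sqrt\kappa\epsilon^{-2})$ [11, 12]. The stochastic order $\kappa\epsilon^{-4}$ is attained by SAPD+ [14], which has an inner loop, and by SPDE [15], which adds a proximal center and momentum. Matching lower bounds appear in [16–18].

**Nonconvex-concave.** Smoothed GDA [19] pulls $x_t$ toward a moving average of past iterates; see [20] for tight analyses of it and of perturbed variants. The same average appears below, but only in the proofs. Accelerated methods reach order $\epsilon^{-3}$ up to logarithms [11, 21]. The stochastic order $\epsilon^{-6}$ is attained in [14, 15] and is optimal for zero-respecting algorithms; see [18] and the references there.

**Nonconvex-nonconcave.** When strong concavity is weakened to the Polyak–Łojasiewicz condition, Ha [4] proved that GDA needs a ratio of order $\kappa^2$ and $\Theta(\kappa^2\epsilon^{-2})$ iterations. Theorem 4.1 thus separates the two classes for GDA.

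## 3 Problem setup and preliminaries

Write $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. Superscripts $x$ and $y$ denote the blocks of a vector.

**Definition 3.1.** The primal function is $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. Its Moreau envelope is
$$\phi(x)=\Phi_{1/2\ell}(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\},$$
and $\hat x$ denotes the minimizer.

The following two assumptions hold throughout.

**Assumption 3.2.** The set $\mathcal Y\subseteq\mathbb R^n$ is closed and convex, $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^d\times\mathcal Y$, and $\Phi^*=\inf\Phi>-\infty$. In addition, one of the following holds.

- **NC-SC:** $f(x,\cdot)$ is $\mu$-strongly concave with $0<\mu\le\ell$. Its maximizer is $y^*(x)$, and $\kappa=\ell/\mu$.
- **NC-C:** $f(x,\cdot)$ is concave and $\mathcal Y$ has diameter at most $D$. Here we set $\mu=0$.

**Assumption 3.3.** A query at $z$ returns a vector $\tilde F(z)$. Conditionally on the past, it has mean $F(z)$ and $\mathbb E\|\tilde F(z)-F(z)\|^2\le\sigma^2$.

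**Lemma 3.4** (standard; see [22], [2, Lemma 4.3], [1, Lemma A.1]). *The function $\Phi$ is $\ell$-weakly convex, $\Phi^*\le\phi\le\Phi$, and $\nabla\phi(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x)$. In the NC-SC case, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and this gradient is $2\kappa\ell$-Lipschitz.*

It follows that $\nabla\phi$ is $2\ell$-Lipschitz. Indeed, put $p=(\nabla\phi(x)-\nabla\phi(x'))/(2\ell)$ and $p'=\hat x-\hat x'$. Weak convexity gives $2\langle p,p'\rangle\ge-\|p'\|^2$, so $\|x-x'\|^2=\|p+p'\|^2\ge\|p\|^2$.

### 3.1 The GDA, OGDA and EG updates

Let $H=\mathrm{diag}(\eta_xI,\eta_yI)$, and let $\mathcal P$ be the projection onto $\mathbb R^d\times\mathcal Y$. From a feasible $w_0$, each method generates $w_t=(u_t,v_t)$ and $z_t=(x_t,y_t)$ by
$$z_t=\mathcal P(w_t-Hh_t),\qquad g_t=\tilde F(z_t),$$
together with
$$\begin{aligned}
\text{GDA:}\quad&h_t=0,&&w_{t+1}=\mathcal P(w_t-Hg_t);\\
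\text{OGDA:}\quad&h_t=g_{t-1},&&w_{t+1}=z_t-H(g_t-h_t);\\
\text{EG:}\quad&h_t=\tilde F(w_t),&&w_{t+1}=\mathcal P(w_t-Hg_t).
\end{aligned}$$
For OGDA we set $z_{-1}=w_0$ and $g_{-1}=\tilde F(w_0)$. Eliminating $w_{t+1}$ gives the usual form $z_{t+1}=\mathcal P(z_t-H(2g_t-g_{t-1}))$. For EG, $z_t$ is the midpoint.

The initial quantities in our bounds are
$$\Delta_\Phi=\Phi(u_0)-\Phi^*,\qquad \hat\Delta_\Phi=\phi(u_0)-\Phi^*,$$
and, in the NC-SC case,
$$D_0=\|v_0-y^*(u_0)\|^2,\qquad\Delta_r=\Delta_\Phi+6\ell D_0/r.$$

## 4 Main Results

### 4.1 Nonconvex-strongly-concave minimax problems

We begin with the setting and the stationarity measure of [1, Theorem 4.2].

**Theorem 4.1.** *Consider the NC-SC case with $\mathcal Y=\mathbb R^n$ and $\sigma=0$. Let $\eta_y\le1/(50\ell)$, $r\ge12\kappa$ and $T_0=\lceil24\log r/(\ell\eta_x)\rceil$. Then GDA, OGDA and EG satisfy*
$$\sum_{t\ge T_0}\|\nabla\Phi(x_t)\|^2\le\frac{14\Delta_r}{\eta_y}\Big(r+\frac{3\kappa^3}{r}\Big).$$
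*For $\eta_y=1/(50\ell)$ and $r=12\kappa^{3/2}$, the average of $\|\nabla\Phi(x_t)\|^2$ over $T_0\le t<T$ is therefore at most $\epsilon^2$ with*
$$T=O\Big(\frac{\kappa^{3/2}\ell\Delta_\Phi+\ell^2D_0}{\epsilon^2}+\kappa^{3/2}\log(2\kappa)\Big).$$

In [1], the coefficients of $\ell\Delta_\Phi$ and $\ell^2D_0$ are $\kappa^2$ and $\kappa$. For the Moreau envelope, an even smaller ratio is best, and we can allow noise and constraints.

**Theorem 4.2.** *In the NC-SC case, let $\eta_y\le1/(50\ell)$ and $r\ge12\kappa$. Then OGDA and EG satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\phi(x_t)\|^2\le\frac{32\Delta_r}{\eta_xT}+384\,\ell\eta_y\sigma^2,$$
*and so does GDA if $\mathcal Y=\mathbb R^n$. For $r=12\kappa$ and $\eta_y=\min\{\frac1{50\ell},\frac{\epsilon^2}{768\ell\sigma^2}\}$, the right side is at most $\epsilon^2$ with*
$$T=O\Big(1+\frac{\kappa\ell(\Delta_\Phi+\mu D_0)}{\epsilon^2}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).$$

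A bound $\|\nabla\phi(x)\|\le\epsilon$ places $x$ within $\epsilon/(2\ell)$ of a point $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$. It does not imply $\|\nabla\Phi(x)\|=O(\epsilon)$, and Theorem 5.1 shows that the distinction affects the complexity.

### 4.2 Nonconvex-concave minimax problems

**Theorem 4.3.** *In the NC-C case, let $\eta_y\le1/(50\ell)$ and $r\ge12$. Then OGDA and EG satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\phi(x_t)\|^2\le\frac{32(\hat\Delta_\Phi+2\ell D^2/r)}{\eta_xT}+\frac{384\,\ell^2D^2}{r}+384\,\ell\eta_y\sigma^2.$$
*Suppose $\epsilon^2\le\min\{\ell^2D^2,\ell\hat\Delta_\Phi\}$. For $r=1152\,\ell^2D^2/\epsilon^2$ and $\eta_y=\min\{\frac1{50\ell},\frac{\epsilon^2}{1152\ell\sigma^2}\}$, the right side is at most $\epsilon^2$ with*
$$T=O\Big(\frac{\ell^3D^2\hat\Delta_\Phi}{\epsilon^4}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).$$

This improves Theorems 4.8 and 4.9 of [1] for the same stationarity measure, under weaker assumptions.

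### 4.3 Discussion

**The main technical step.** Earlier proofs bound the gap $\Phi(x_t)-f(z_t)$, and so pay for every movement of $x_t$. We bound $\Phi(a_t)-f(z_t)$ instead, where $a_t$ is a moving average of the $x_t$ with weight $\theta=4\ell\eta_x$. Up to a weak convexity term, this is a discounted regret of the dual player.

Discounting costs the dual player a term of order $(\theta/\eta_y)\|y_t-y\|^2$. Strong concavity absorbs it once $r\ge12\kappa$, and on a bounded domain it is $O(\ell D^2/r)$. The primal player, when compared with its own average, *gains* about $(\theta/\eta_x)\|x_t-a_t\|^2$. This gain pays for the nonconvexity.

**Origin of the exponent $3/2$.** Take $\eta_y$ of order $1/\ell$. A second potential bounds the sums of $\|\nabla_xf\|^2$ and $\|\nabla_yf\|^2$ by $O(r\ell\Delta_r)$ and $O(\kappa\ell\Delta_r/r)$ respectively. Since $\|\nabla\Phi\|\le\|\nabla_xf\|+\kappa\|\nabla_yf\|$, the total scales as $r+\kappa^3/r$.

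## 5 Stepsize-Independent Lower Bounds

In this section $\sigma=0$, and $c>0$ is a sufficiently small universal constant. A *query point* is a point at which the method evaluates $F$.

**Theorem 5.1 (NC-SC).** *Let $\kappa\ge16$ and $\epsilon^2\le c\ell\Delta$. Fix any $\eta_x,\eta_y>0$ and any positive integer*
$$T\le\frac{c\Delta}{\epsilon^2}\max\Big\{\frac{r+\kappa^3/r}{\eta_y},\ \kappa^{3/2}\ell\Big\}.$$
*There is an unconstrained NC-SC instance with $\Delta_\Phi\le\Delta$ and $D_0\le(27\epsilon/\ell)^2$ such that, for GDA, OGDA and EG, every $(x,y)$ in the convex hull of the query points of the first $T$ iterations has $\|\nabla\Phi(x)\|>\epsilon$.*

The main instance is a quadratic with two primal and two dual coordinates. The iterates drift slowly while $y_t$ lags behind $y^*(x_t)$. The second primal coordinate never moves, but the lag makes the derivative of $\Phi$ in that coordinate large.

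**Theorem 5.2 (NC-C).** *Let $\epsilon^2\le c\min\{\ell\Delta,\ell^2D^2\}$. Fix OGDA or EG and any $\eta_x,\eta_y>0$. There is an NC-C instance with $\hat\Delta_\Phi\le\Delta_\Phi\le\Delta$ such that every query point of the first $T$ iterations has $\|\nabla\phi(x)\|>\epsilon$, whenever*
$$T\le c\,\ell^3D^2\Delta/\epsilon^4.$$

Here a small ratio lets the iterates circle a stationary point forever, and a large ratio makes the primal steps too short.

## 6 Conclusion

With optimally chosen constant stepsizes, GDA, OGDA and EG need $\Theta(\kappa^{3/2}\epsilon^{-2})$ iterations on unconstrained NC-SC problems. On NC-C problems, OGDA and EG need $\Theta(\epsilon^{-4})$. They are thus slower than accelerated methods with exact gradients. When noise dominates, they attain the optimal order for the Moreau envelope.

Three questions remain. Our lower bounds do not cover time-varying stepsizes. Theorem 5.2 does not cover averaged outputs. Finally, we have not improved the bound $O(\kappa^3\epsilon^{-4})$ for $\nabla\Phi$ evaluated at the stochastic iterates themselves.

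# Appendix

## A Proof of Convergence in the Nonconvex-Strongly-Concave Setting

**Proof sketch.** Lemma A.2 bounds $\Phi(a_t)-f(z_t)$ from above, and Lemma A.3 bounds it from below in two ways. Adding the bounds gives a potential inequality, Lemma A.4, and hence Theorem 4.2. These lemmas also cover the NC-C case. Theorem 4.1 uses a second potential, whose size after $T_0$ steps is controlled by the first.

Throughout Appendices A and B, set
$$L=\ell\eta_y\le\tfrac1{50},\qquad\alpha=\ell\eta_x\le\tfrac L{12},\qquad\beta=\mu\eta_y,\qquad\theta=4\alpha,\qquad q=1-\theta.$$
In the NC-SC case, $r\ge12\kappa$ means $\beta\ge12\alpha$. Write $\langle g,g'\rangle_H=\langle g,Hg'\rangle$ and
$$\xi_t=g_t-F(z_t),\qquad e_t=\|g_t-h_t\|_H^2,\qquad s_t=\|z_t-w_t\|^2_{H^{-1}},\qquad e_{-1}=0.$$
We split $e_t=e_t^x+e_t^y$ and $s_t=s_t^x+s_t^y$ by blocks. The iterates are square integrable by induction, so the expectations below are finite.

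### A.1 Useful lemmas

The first lemma is standard [7, 8].

**Lemma A.1.** *For all three methods and all $y\in\mathcal Y$,*
$$\langle g_t^y,y_t-y\rangle\le\frac{\|v_t-y\|^2-\|v_{t+1}-y\|^2}{2\eta_y}+\frac{e_t^y-s_t^y}2.$$
*The analogous statement holds for the primal block and all $x\in\mathbb R^d$.*

*Proof.* We use the identity
$$2\langle w-w',z-p\rangle=\|w-p\|^2-\|w'-p\|^2-\|z-w\|^2+\|z-w'\|^2.\tag{1}$$
In the primal block, $u_t-u_{t+1}=\eta_xg_t^x$ and $x_t-u_{t+1}=\eta_x(g_t^x-h_t^x)$. So (1) gives equality.

For OGDA, the vector $v_t-v_{t+1}-\eta_yg^y_t=v_t-\eta_yh_t^y-y_t$ lies in the normal cone of $\mathcal Y$ at $y_t$. Hence $\eta_y\langle g_t^y,y_t-y\rangle\le\langle v_t-v_{t+1},y_t-y\rangle$. Apply (1) and $y_t-v_{t+1}=\eta_y(g^y_t-h^y_t)$.

For EG and GDA, add the projection inequalities
$$\langle v_t-\eta_yg_t^y-v_{t+1},v_{t+1}-y\rangle\ge0,\qquad\langle v_t-\eta_yh_t^y-y_t,y_t-v_{t+1}\rangle\ge0.$$
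The result is
$$\eta_y\langle g_t^y,y_t-y\rangle\le\langle v_t-v_{t+1},y_t-y\rangle-\|y_t-v_{t+1}\|^2+\eta_y\langle g^y_t-h^y_t,y_t-v_{t+1}\rangle.$$
Apply (1) to the first term and Young's inequality to the last. ∎

We now introduce two auxiliary sequences. Let $a_0=u_0$ in the NC-SC case and $a_0=\hat u_0$ in the NC-C case. Let $p_0=v_0$, and set
$$a_{t+1}=qa_t+\theta x_t,\qquad\tilde p_t=qp_t+\theta y_t,\qquad p_{t+1}=\tilde p_t+\eta_y\xi_t^y.$$
The sequence $p_t$ is a discounted version of the noise-driven sequence of [23]. Define
$$Q_t(y)=\frac{\|v_t-y\|^2+\|p_t-y\|^2}{2\eta_y},\qquad R_t=\sup_{y\in\mathcal Y}\{f(a_t,y)+\theta Q_t(y)\}\ge\Phi(a_t).$$
The supremum is finite, since either $\mathcal Y$ is compact or $\theta Q_t$ has curvature $8\ell/r<\mu$. Put $B=0$ in the NC-SC case and $B=6\ell D^2/r$ in the NC-C case.

**Lemma A.2 (dual player).** *Let $n_t=\frac{\eta_y}2\|\xi^y_t\|^2+\langle\xi_t^y,\tilde p_t-y_t\rangle$. Then*
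$$\Phi(a_t)-f(z_t)\le\frac{R_t-R_{t+1}}\theta+\frac\ell2\|x_t-a_t\|^2+B-\Big(\frac12-\theta\Big)s^y_t+\frac{e_t^y}2+n_t.\tag{2}$$

*Proof.* Fix $y\in\mathcal Y$. Concavity gives
$$f(x_t,y)-f(z_t)\le\langle g_t^y-\xi_t^y,y_t-y\rangle-\tfrac\mu2\|y_t-y\|^2.$$
Lemma A.1 bounds the term with $g_t^y$. Expanding $\|p_{t+1}-y\|^2$ gives
$$-\langle\xi_t^y,y_t-y\rangle=\frac{\|\tilde p_t-y\|^2-\|p_{t+1}-y\|^2}{2\eta_y}+n_t.$$
By convexity of the squared norm,
$$\begin{aligned}
\|\tilde p_t-y\|^2&\le q\|p_t-y\|^2+\theta\|y_t-y\|^2,\\
\|v_t-y\|^2&\le q\|v_t-y\|^2+2\theta\|y_t-y\|^2+2\theta\eta_ys_t^y.
\end{aligned}$$
After substitution, $\|y_t-y\|^2$ has coefficient $\frac{3\theta}{2\eta_y}-\frac\mu2=\frac{6\ell}r-\frac\mu2$. That term is therefore at most $B$, and
$$f(x_t,y)+Q_{t+1}(y)\le qQ_t(y)+f(z_t)+\omega_t,$$
where $\omega_t=B-(\frac12-\theta)s_t^y+\frac12e_t^y+n_t$ does not depend on $y$.

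Weak convexity of $f(\cdot,y)$ gives
$$f(a_{t+1},y)\le qf(a_t,y)+\theta f(x_t,y)+\tfrac{\theta\ell}2\|x_t-a_t\|^2.$$
Add $\theta Q_{t+1}(y)$ and take the supremum over $y$:
$$R_{t+1}\le qR_t+\theta\big(f(z_t)+\tfrac\ell2\|x_t-a_t\|^2+\omega_t\big).$$
Rearranging and using $R_t\ge\Phi(a_t)$ proves (2). ∎

**Lemma A.3 (primal player).** *Let $G_t=\Phi(\hat u_t)-f(\hat u_t,y_t)\ge0$ and $N_t=\|\nabla\phi(u_t)\|$. Then*
$$\begin{aligned}f(z_t)-\Phi(a_t)\le{}&\frac{\|u_t-a_t\|^2-\|u_{t+1}-a_{t+1}\|^2}{2\eta_x}-3\ell\|x_t-a_t\|^2\\&-\frac{s_t^x}2+e_t^x-\langle\xi_t^x,x_t-a_t\rangle,\end{aligned}\tag{3}$$
$$\begin{aligned}f(z_t)-\Phi(a_t)\le{}&\frac{\phi(u_t)-\phi(u_{t+1})}{2\alpha}-\frac{N_t^2}{16\ell}-G_t+2\ell\|x_t-a_t\|^2\\&-\frac{1-7\alpha}2s_t^x+\frac{e_t^x}2-\langle\xi_t^x,x_t-\hat u_t\rangle.\end{aligned}\tag{4}$$

*Proof.* By weak convexity and Lemma A.1, every $x$ satisfies
$$\begin{aligned}f(z_t)-f(x,y_t)\le{}&\frac{\|u_t-x\|^2-\|u_{t+1}-x\|^2}{2\eta_x}+\frac{e_t^x-s_t^x}2\\&+\frac\ell2\|x_t-x\|^2-\langle\xi^x_t,x_t-x\rangle.\end{aligned}\tag{5}$$
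For (3), take $x=a_t$ and use $f(a_t,y_t)\le\Phi(a_t)$. We have
$$\begin{aligned}\|u_{t+1}-a_{t+1}\|^2-\|u_{t+1}-a_t\|^2&=-2\theta\langle u_{t+1}-x_t,x_t-a_t\rangle-(2\theta-\theta^2)\|x_t-a_t\|^2\\&\le\eta_xe_t^x-2\theta q\|x_t-a_t\|^2.\end{aligned}$$
Since $\theta q/\eta_x=4\ell q\ge7\ell/2$, inequality (3) follows.

For (4), take $x=\hat u_t$, as in [22]. Substitute the following relations into (5):
$$\begin{aligned}
\ell\|u_t-\hat u_t\|^2-\ell\|u_{t+1}-\hat u_t\|^2&\le\phi(u_t)-\phi(u_{t+1}),\\
f(\hat u_t,y_t)&=\phi(u_t)-\ell\|u_t-\hat u_t\|^2-G_t,\\
\phi(u_t)\le\Phi(a_t)+\ell\|u_t-a_t\|^2&\le\Phi(a_t)+2\ell\|x_t-a_t\|^2+2\alpha s_t^x,\\
\tfrac\ell2\|x_t-\hat u_t\|^2&\le\tfrac{3\ell}4\|u_t-\hat u_t\|^2+\tfrac32\alpha s^x_t.
\end{aligned}$$
Finally, use $\|u_t-\hat u_t\|=N_t/(2\ell)$. ∎

### A.2 Key lemma, and proof of Theorem 4.2

Our first potential is
$$V_t=(R_t-\Phi^*)+(\phi(u_t)-\Phi^*)+\ell\|u_t-a_t\|^2.$$
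Each of its three terms is nonnegative.

**Lemma A.4.** *For each method and setting in Theorems 4.2 and 4.3, and every $T\ge0$,*
$$\frac{\mathbb EV_T}{2\alpha}+\frac1{32\ell}\sum_{t<T}\mathbb E\|\nabla\phi(x_t)\|^2\le\frac{V_0}{2\alpha}+T(2B+12\eta_y\sigma^2).\tag{6}$$

*Proof.* Add (3), (4) and twice (2). The left sides cancel, and so do the terms $\|x_t-a_t\|^2$. The points $z_t,a_t,\hat u_t,\tilde p_t$ are determined before $g_t$ is drawn, so the terms linear in $\xi_t$ have mean zero. Hence
$$\mathbb E\Big[\frac{N_t^2}{16\ell}+G_t+\frac34s_t\Big]\le\frac{\mathbb E[V_t-V_{t+1}]}{2\alpha}+\frac32\mathbb Ee_t+2B+\eta_y\sigma^2.\tag{7}$$
It remains to absorb $e_t$.

*EG and OGDA.* We have $\|z_t-w_t\|^2\le\eta_ys_t$. For OGDA we also have $\|w_t-z_{t-1}\|^2\le\eta_ye_{t-1}$. Split $g_t-h_t$ into a difference of exact gradients and two noise terms. For both methods this gives
$$\mathbb Ee_t\le6L^2\,\mathbb E[s_t+e_{t-1}]+6\eta_y\sigma^2.$$
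As $6L^2\le1/7$, we get
$$\sum_{t<T}\mathbb Ee_t\le\frac16\sum_{t<T}\mathbb Es_t+7T\eta_y\sigma^2.$$
Sum (7) and insert this bound. Then (6) follows from $\|\nabla\phi(x_t)\|^2\le2N_t^2+8\ell\alpha s_t$, which holds because $\nabla\phi$ is $2\ell$-Lipschitz.

*GDA.* Here $z_t=w_t$, $\mu>0$ and $\mathcal Y=\mathbb R^n$. Strong concavity and smoothness give
$$\|y_t-y^*(\hat u_t)\|^2\le2G_t/\mu,\qquad\|\nabla_yf(\hat u_t,y_t)\|^2\le2\ell G_t.$$
Since $\|\nabla\Phi(\hat u_t)\|=N_t$ and $\ell\|u_t-\hat u_t\|=N_t/2$,
$$\|\nabla_xf(z_t)\|\le\tfrac32N_t+\sqrt{2\kappa\ell G_t},\qquad\|\nabla_yf(z_t)\|\le\tfrac12N_t+\sqrt{2\ell G_t}.$$
With $\kappa\alpha\le L/12$, these yield $\|F(z_t)\|_H^2\le LN_t^2/\ell+5LG_t$. Therefore
$$\tfrac32\mathbb Ee_t\le\mathbb E\Big[\frac{N_t^2}{32\ell}+G_t\Big]+\tfrac32\eta_y\sigma^2.$$
Insert this into (7) and sum. ∎

**Proof of Theorem 4.2.** Since $4\ell/r\le\mu/3$,
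$$\theta Q_0(y)=\frac{4\ell}r\|v_0-y\|^2\le\frac\mu2\|y-y^*(u_0)\|^2+\frac{12\ell D_0}r.$$
Also $f(u_0,y)\le\Phi(u_0)-\frac\mu2\|y-y^*(u_0)\|^2$. Thus $R_0\le\Phi(u_0)+12\ell D_0/r$, and $V_0\le2\Delta_r$. Multiply (6) by $32\ell/T$ and use $B=0$. ∎

### A.3 Key lemma, and proof of Theorem 4.1

Now $\sigma=0$ and $\mathcal Y=\mathbb R^n$, so $w_{t+1}=w_t-Hg_t$ for all three methods. Let $\bar e_t=e_t$ for EG and OGDA, and $\bar e_t=0$ for GDA. Define
$$X_t=\eta_x\|g^x_t\|^2,\qquad Y_t=\eta_y\|g_t^y\|^2,$$
$$K_t=\|F(w_t)\|_H^2+\tfrac18\bar e_{t-1},\qquad W_t=K_t+5\alpha(f(w_t)-\Phi^*).$$

**Lemma A.5.** *We have $W_t\ge0$ and*
$$W_{t+1}\le W_t-\alpha X_t-\tfrac\beta3Y_t-\tfrac1{20}(\bar e_t+\bar e_{t-1}).\tag{8}$$

*Proof.* Strong concavity gives
$$f(w_t)-\Phi^*\ge-\frac{\|\nabla_yf(w_t)\|^2}{2\mu}\ge-\frac{K_t}{2\beta}.$$
Since $\beta\ge12\alpha$, this shows $W_t\ge0$.

Write $w_t=(u,v)$ and $w_{t+1}=(u',v')$. Put $\delta=F(w_{t+1})-F(w_t)$ and $\pi=\nabla_yf(u,v')-\nabla_yf(u,v)$. Weak convexity, concavity with smoothness, and strong concavity give
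$$\begin{aligned}
f(u',v)-f(u,v)-\langle\nabla_xf(u,v),u'-u\rangle&\ge-\alpha X_t/2,\\
f(u,v')-f(u',v')-\langle\nabla_xf(u',v'),u-u'\rangle&\ge-\alpha X_t/2,\\
f(u,v)-f(u,v')+\langle\nabla_yf(u,v),v'-v\rangle&\ge\|\pi\|^2/(2\ell),\\
f(u',v')-f(u',v)+\langle\nabla_yf(u',v'),v-v'\rangle&\ge\beta Y_t/2.
\end{aligned}$$
The left sides sum to $-\langle\delta,g_t\rangle_H$. Hence
$$2\langle\delta,g_t\rangle_H\le2\alpha X_t-\beta Y_t-\|\pi\|^2/\ell.\tag{9}$$

We claim that
$$K_{t+1}-K_t\le3\alpha X_t-(\beta-\alpha)Y_t-\tfrac1{10}(\bar e_t+\bar e_{t-1}).\tag{10}$$
For GDA, $K_{t+1}-K_t=2\langle\delta,g_t\rangle_H+\|\delta\|_H^2$. Smoothness gives
$$\eta_x\|\delta^x\|^2\le\alpha L(X_t+Y_t),\qquad\eta_y\|\delta^y\|^2\le2\eta_y\|\pi\|^2+2\alpha LX_t.$$
Together with (9), these prove (10).

For EG and OGDA, $z_t-w_{t+1}=H(g_t-h_t)$, so
$$\|F(w_{t+1})-g_t\|_H^2\le L^2e_t,\qquad\|F(w_t)-h_t\|^2_H\le L^2e_{t-1}.\tag{11}$$
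The second left side vanishes for EG and for $t=0$. Otherwise the second bound is the first one at time $t-1$. It implies $\|F(w_t)-g_t\|_H^2\ge\frac12e_t-L^2e_{t-1}$. Now (10) follows from (9), (11) and the identity
$$\|F(w_{t+1})\|_H^2-\|F(w_t)\|_H^2=2\langle\delta,g_t\rangle_H+\|F(w_{t+1})-g_t\|_H^2-\|F(w_t)-g_t\|_H^2.$$

To bound the change in $f$, note that
$$\langle\nabla f(z_t),w_{t+1}-w_t\rangle=-X_t+Y_t,\qquad\ell\|w_{t+1}-w_t\|^2\le L(X_t+Y_t).$$
For GDA, expand $f$ at $w_t=z_t$. For EG and OGDA, expand at $w_{t+1}$ and use (11). In both cases,
$$\begin{aligned}f(w_{t+1})-f(w_t)&\le-X_t+Y_t+L\sqrt{\bar e_t(X_t+Y_t)}+\tfrac L2(X_t+Y_t)\\&\le-(1-L)X_t+(1+L)Y_t+\tfrac L2\bar e_t.\end{aligned}$$
Add $5\alpha$ times this to (10). Since $L\le1/50$ and $\beta\ge12\alpha$, we obtain (8). ∎

**Proof of Theorem 4.1.** We first bound $W_{T_0}$. Lemma A.4 with $B=\sigma=0$ gives $\phi(u_t)-\Phi^*\le V_t\le2\Delta_r$. Weak convexity and Young's inequality give
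$$f(w_t)\le f(\hat u_t,v_t)+\ell\|u_t-\hat u_t\|^2+\frac{\|\nabla_xf(w_t)\|^2}{2\ell}\le\phi(u_t)+\frac{K_t}{2\alpha}.$$
Hence $U_t:=W_t-10\alpha\Delta_r$ satisfies $U_t\le4K_t$.

Next, $K_t\le3(X_t+Y_t+\bar e_t+\bar e_{t-1})$. This is immediate for GDA and follows from (11) otherwise. By (8),
$$U_{t+1}\le U_t-\tfrac\alpha3K_t\le\big(1-\tfrac\alpha{12}\big)U_t.$$
Lemma 3.4 gives $\|\nabla\Phi(u_0)\|^2\le4\kappa\ell\Delta_\Phi$, so
$$K_0\le\eta_x(8\kappa\ell\Delta_\Phi+2\ell^2D_0)+\eta_y\ell^2D_0\le\alpha r^2\Delta_r.$$
Since $e^{-\alpha T_0/12}\le r^{-2}$, we conclude that $W_{T_0}\le14\alpha\Delta_r$.

Summing (8) and using $W_t\ge0$ now gives
$$\sum_{t\ge T_0}\Big(\alpha X_t+\frac\beta3Y_t\Big)\le14\alpha\Delta_r.$$
Finally, $\|y_t-y^*(x_t)\|\le\|g_t^y\|/\mu$, so $\|\nabla\Phi(x_t)\|\le\|g_t^x\|+\kappa\|g_t^y\|$. By Cauchy–Schwarz,
$$\|\nabla\Phi(x_t)\|^2\le\Big(\frac1{\alpha\eta_x}+\frac{3\kappa^2}{\beta\eta_y}\Big)\Big(\alpha X_t+\frac\beta3Y_t\Big)=\frac{r+3\kappa^3/r}{\alpha\eta_y}\Big(\alpha X_t+\frac\beta3Y_t\Big).$$
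Summing over $t\ge T_0$ proves the theorem. ∎

## B Proof of Convergence in the Nonconvex-Concave Setting

**Proof of Theorem 4.3.** Here $a_0=\hat u_0$, and $\theta Q_0\le4\ell D^2/r$ on $\mathcal Y$. Therefore
$$R_0+\ell\|u_0-a_0\|^2\le\phi(u_0)+4\ell D^2/r,$$
which gives $V_0\le2\hat\Delta_\Phi+4\ell D^2/r$. Multiply (6) by $32\ell/T$ and use $B=6\ell D^2/r$ to obtain the stated inequality.

With the stated $r$ and $\eta_y$, its last two terms are each at most $\epsilon^2/3$, and $2\ell D^2/r\le\hat\Delta_\Phi$. So it suffices to take $T\ge192\,r\hat\Delta_\Phi/(\eta_y\epsilon^2)$. ∎

## C Proof of the Stepsize-Independent Lower Bounds

### C.1 Useful lemmas

As in [1], we start the methods on an eigenvector. Given $\lambda$, define the *multipliers* of iteration $t$ as follows:

- GDA: $(1-\lambda)^t$.
- EG: $(1-\lambda+\lambda^2)^t$ and $(1-\lambda)(1-\lambda+\lambda^2)^t$.
- OGDA: $m_{t-1}$ and $m_t$, where $m_{-1}=1$, $m_0=1-\lambda$ and $m_{t+1}=(1-2\lambda)m_t+\lambda m_{t-1}$.

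Suppose that $mw_0$ is feasible and $HF(mw_0)=\lambda mw_0$ for each multiplier $m$. Then, by induction, no projection acts and the query points are exactly the points $mw_0$.

**Lemma C.1.**

1. *If $\lambda\ge2$, every multiplier has $|m|\ge1$.*
2. *If $0<\lambda\le1/(4T)$, the multipliers of the first $T$ iterations are at least $1/2$.*
3. *Fix EG or OGDA. For each sufficiently small $s>0$ there is $\tau\in(0,1)$ such that, for $\lambda=-\tau s^2+is$, every multiplier has $1/2<|m|<2$.*

*Proof.* Part 1 is immediate for GDA and EG. For OGDA, induction shows that the signs alternate and $|m_{t+1}|\ge|m_t|$.

In part 2, induction shows that the multipliers of iteration $t<T$ are at least $(1-2\lambda)^{t+1}$. This is at least $1-2\lambda T\ge1/2$.

For part 3, let $\zeta=1-\lambda+\lambda^2$ for EG. For OGDA, let $\zeta=\frac12(1-2\lambda+\sqrt{1+4\lambda^2})$, a characteristic root of the recursion. In both cases $\zeta=1-\lambda+\lambda^2+O(s^4)$. Hence, uniformly in $\tau\in[0,1]$,
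$$|\zeta|^2=1+(2\tau-1)s^2+O(s^3).$$
By continuity, $|\zeta|=1$ for some $\tau\in(0,1)$. The EG multipliers then have modulus $1$ or $|1-\lambda|$. For OGDA, the other root is $\zeta'=-\lambda/\zeta=O(s)$, and
$$m_t=(1-C)\zeta^{t+1}+C\zeta'^{\,t+1},\qquad C=\frac{\zeta-1+\lambda}{\zeta-\zeta'}=O(s^2).$$
So all moduli are $1+O(s)$, uniformly in $t$. ∎

**Lemma C.2 (large dual steps).** *If $\eta_y\ge4/\ell$, the conclusions of Theorems 5.1 and 5.2 hold for every $T$.*

*Proof.* Let $\rho=8\epsilon/\ell$. Let $\chi(s)=(1+\cos s)/2$ for $|s|\le\pi$, and $\chi(s)=0$ otherwise. Set
$$f(x,y)=-\frac\ell4y^2+\frac{\ell\rho^2}4\sin(x/\rho)\,\chi(y/\rho).$$
This function is $(\ell/2+3\ell/8)$-smooth. It is $3\ell/8$-strongly concave and even in $y$. So $y^*\equiv0$ and $\Phi(x)=\frac{\ell\rho^2}4\sin(x/\rho)$.

At $u_0=0$ we have $\Delta_\Phi=16\epsilon^2/\ell\le\Delta$ and $\Phi'(0)=2\epsilon$. Since $\Phi'$ is $\ell/4$-Lipschitz, Lemma 3.4 gives $2\epsilon\le\frac98|\phi'(0)|$. It therefore suffices to show that $x$ never moves.

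For $|y|\ge\pi\rho$ we have $HF(0,y)=\lambda(0,y)$, with $\lambda=\eta_y\ell/2\ge2$. For Theorem 5.1, take $\mathcal Y=\mathbb R$ and $v_0=\pi\rho\le27\epsilon/\ell$, and apply Lemma C.1(1).

For Theorem 5.2, take $\mathcal Y=[-D/2,D/2]$ and $v_0=D/2\ge\pi\rho$. Then EG has $v_t=D/2$ and $y_t=-D/2$ for all $t$, and OGDA has $y_t=(-1)^{t+1}D/2$. In both cases $x$ stays at $0$. ∎

### C.2 Proof of Theorem 5.1

By Lemma C.2, we may assume $\eta_y<4/\ell$. Then $(r+\kappa^3/r)/\eta_y\ge\kappa^{3/2}\ell/2$, so
$$T\le\frac{2c\Delta(r+\kappa^3/r)}{\eta_y\epsilon^2}.\tag{12}$$

**The instance.** Let $k=\sqrt{\min\{r/2,\kappa/16\}}$, and let $0<\nu\le\min\{\mu,\ell/(8r)\}$ be chosen below. On $\mathbb R^2\times\mathbb R^2$, with subscripts now denoting coordinates, set
$$f(x,y)=-\frac a2x_1^2+x_1(b_1y_1+b_2y_2)+\frac\ell4x_2(y_1-y_2)-\frac\mu2y_1^2-\mu y_2^2,$$
$$b_1=k(\mu-\nu),\qquad b_2=k(2\mu-\nu),\qquad a=k^2(3\mu-2\nu)-r\nu.$$
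This is $\mu$-strongly concave in $y$. The diagonal part of its Hessian has norm at most $3\ell/16$. The mixed block has norm at most $(5k^2\mu^2+\ell^2/8)^{1/2}\le\ell/2$. So $f$ is $\ell$-smooth.

For $\omega=(1,0,k,k)$, direct computation gives $F(\omega)=\nu(r,0,k,k)$. Thus $HF(\omega)=\lambda\omega$ with $\lambda=\eta_y\nu$. Moreover,
$$\Phi(x)\ge f(x,(kx_1,kx_1))=\tfrac12\nu(r-2k^2)x_1^2\ge0,$$
so $\Phi^*=\Phi(0)=0$. At $x=(1,0)$,
$$y^*=\Big(k-\frac{k\nu}\mu,\ k-\frac{k\nu}{2\mu}\Big),\qquad\nabla\Phi=\Big(A,-\frac{\kappa k\nu}8\Big),\qquad\Phi=\frac A2,$$
where
$$A=\nu(r-2k^2)+\frac{3k^2\nu^2}{2\mu}\le r\nu.$$

**The initial point.** Let $N=\|\nabla\Phi(1,0)\|\ge\kappa k\nu/8$, and take $w_0=(3\epsilon/N)\omega$. Then
$$\|\nabla\Phi(u_0)\|=3\epsilon,\qquad\sqrt{D_0}=\frac{3\epsilon}N\cdot\frac{\sqrt5k\nu}{2\mu}\le\frac{27\epsilon}\ell,\qquad\Delta_\Phi=\frac{9\epsilon^2A}{2N^2}.$$
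If $\lambda\le1/(4T)$, Lemma C.1(2) shows that every point in the convex hull of the query points is $mw_0$ with $m\ge1/2$. There $\|\nabla\Phi\|\ge3\epsilon/2$. It remains to choose $\nu$ so that $\lambda\le1/(4T)$ and $\Delta_\Phi\le\Delta$.

**Case $r\le\kappa/8$.** Here $r=2k^2$. So $\Delta_\Phi\le432\epsilon^2/(\kappa\ell)\le\Delta$ for every admissible $\nu$. Any sufficiently small $\nu$ works.

**Case $r>\kappa/8$.** Here $N^2=A^2+\kappa^3\nu^2/1024$ and $r\nu\le A+\kappa\nu/8$. As $\kappa\ge16$,
$$r^2\nu^2\le2A^2+\kappa^2\nu^2/32\le2N^2.$$
Hence $\nu^2(r^2+\kappa^3)\le1026N^2$, and
$$\Delta_\Phi\le\frac{4617\,\epsilon^2}{\nu(r+\kappa^3/r)}.$$
Choose $\nu$ to make the right side equal to $\Delta$. Then $r\nu\le4617\epsilon^2/\Delta\le\ell/8$, which also gives $\nu<\mu$. So $\nu$ is admissible. By (12), $\lambda T\le9234\,c\le1/4$. ∎

### C.3 Proof of Theorem 5.2

Again assume $\eta_y<4/\ell$. In the first two cases below, $f(x,y)=px^2/2$ with $0<p\le\ell$, $\mathcal Y=[-D/2,D/2]$ and $v_0=0$. For this instance, $\lambda=\eta_xp$ and
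$$|\phi'(x)|=\frac{2\ell p}{2\ell+p}|x|\ge\frac23p|x|.$$

**Case $\eta_x\ge4/\ell$.** Take $p=\ell$ and $u_0=2\epsilon/\ell$, so $\Delta_\Phi=2\epsilon^2/\ell\le\Delta$. By Lemma C.1(1), $|\phi'|\ge4\epsilon/3$ at every query point.

**Case $r>\ell^2D^2/(16\epsilon^2)$.** Take $p=8\epsilon^2/\Delta$ and $u_0=4\epsilon/p$, so $\Delta_\Phi=\Delta$. Then
$$\lambda=\frac{\eta_yp}r\le\frac{512\,\epsilon^4}{\ell^3D^2\Delta}\le\frac1{4T}.$$
By Lemma C.1(2), $|\phi'|\ge4\epsilon/3$ at the query points of the first $T$ iterations.

**Case $\eta_x<4/\ell$ and $r\le\ell^2D^2/(16\epsilon^2)$.** Put
$$s=\frac{8\epsilon\sqrt{\eta_x\eta_y}}D\le\frac{32\epsilon}{\ell D}\le32\sqrt c,$$
and take $\lambda=-\tau s^2+is$ from Lemma C.1(3). Define $a=2\tau s^2/\eta_x$ and $b=|\lambda|/\sqrt{\eta_x\eta_y}$. Then
$$0\le a\le\frac{512\,\epsilon^2}{\ell D^2},\qquad\frac{8\epsilon}D\le b\le\frac{16\epsilon}D,\qquad a+b\le\ell.$$

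Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal Y=\{|y|\le D/2\}$ and $\rho=2\epsilon/\ell$. Let $\psi(x)=|x|^2/2$ for $|x|\le\rho$, and $\psi(x)=\rho|x|-\rho^2/2$ otherwise. Set
$$f(x,y)=b\,\mathrm{Re}(\bar xy)-a\psi(x).$$
This function is $\ell$-smooth and linear in $y$. Its primal function is $\Phi(x)=\frac{bD}2|x|-a\psi(x)$, which is nonnegative because $a\rho\le2\epsilon\le bD/2$.

The set $\partial\Phi(0)$ is the disc of radius $bD/2\ge2\ell\rho$. Hence $\hat x=0$ and $\|\nabla\phi(x)\|=2\ell|x|$ whenever $|x|\le\rho$.

On the region $|x|\le\rho$, the map $HF$ is multiplication by
$$\begin{pmatrix}-\eta_xa&\eta_xb\\-\eta_yb&0\end{pmatrix}.$$
This matrix has trace $2\,\mathrm{Re}\,\lambda$ and determinant $|\lambda|^2$. So $\lambda$ is an eigenvalue, with eigenvector
$$w_0=\frac\epsilon\ell\Big(1,-\frac{\eta_yb}\lambda\Big).$$
For this initial point, $|v_0|=\sqrt r\,\epsilon/\ell\le D/4$ and $\Delta_\Phi\le8\epsilon^2/\ell\le\Delta$.

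Every multiplier has $1/2<|m|<2$. Thus each $mw_0$ is feasible and lies in the region $|x|\le\rho$, so these are the query points. At each of them $\|\nabla\phi(x)\|=2|m|\epsilon>\epsilon$, however long the method runs. ∎

## References

1. P. Mahdavinia, Y. Deng, H. Li, M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. NeurIPS, 2022. arXiv:2210.09382.
2. T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
3. H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. ICML, 2022.
4. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
5. H. S. Seung. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536.
6. R. K. Brayton, J. K. Moser. A theory of nonlinear networks I. Quart. Appl. Math., 1964.
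7. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.
8. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. NeurIPS, 2019.
9. E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS, 2022.
10. Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.
11. T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
12. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
13. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
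14. X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: an accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.
15. H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.
16. S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
17. Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
18. J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.
19. J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
20. J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185.
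21. M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.
22. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
23. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
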